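\documentclass[onecolumn,journal]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{Asymptotically Optimum Banks of Convex Detectors for Gaussian One--Bit Watermarking}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The double hypercone studied by Comesa\~na, Merhav and Barni consists of two convex sets, and the embedder aims at one of them. We ask what can be achieved with $e^{nR}$ convex sets of arbitrary shape, for a white Gaussian host and a white Gaussian attack. False--positive probabilities are summed over the sets and must be small for every host variance. A false negative occurs when the attacked signal misses the set chosen by the embedder. For every $R\ge0$, we find the largest false--positive exponent compatible with reliable detection. It is attained by rotated copies of a hypercone that involves, in general, only a fraction of the dimensions. Host interference can be removed completely if and only if $R$ is at least the rate at which Costa's scheme quantizes the host. Crediting a detection in any of the sets gains at most half a nat. We also show that, below an explicit host--to--noise ratio, the double hypercone has the best false--negative exponent among all unions of subexponentially many convex sets. The converses rest on a sharp Gaussian inequality for convex functions.
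\end{abstract}

\begin{IEEEkeywords}
Watermarking, watermark detection, dirty paper coding, error exponents, convex sets, optimal transport.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Costa's theorem on dirty paper coding \cite{Costa} taught the watermarking community that a host known to the embedder need not interfere with the watermark \cite{Cox}. In one--bit watermarking, with distortion $D$ and attack power $\sigma_Z^2$, his construction supports every false--positive exponent below
\[
C=\tfrac12\ln(1+D/\sigma_Z^2),
\]
whatever the host power $\sigma_X^2$ may be. Its detector, however, searches an exponentially large codebook.

At the other end of the scale is the double hypercone, which thresholds the absolute normalized correlation with a single watermark. It has two convex pieces, between which the embedder chooses by choosing a sign. For a strong host it supports an exponent of only about $D/(2\sigma_X^2)$. It is natural to ask how many convex pieces are needed to close this gap, and what shape they should have. We first recall the work that bears on this question.

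\vspace{0.2cm}
\noindent{\em Merhav and Sabbag \cite{MS}; Comesa\~na, Merhav and Barni \cite{CMB,CMB10}}:
The double hypercone, proposed in \cite{Cox}, is shown in \cite{MS} to be optimum among detectors that see only the energy of the received signal and its correlation with the watermark. An explicit embedder is derived in \cite{CMB}: it shrinks the host and spends the rest of the distortion along the watermark. The journal version \cite{CMB10} addresses the regime of weak attacks. In these works the circular shape follows from the choice of statistics, so other shapes are not compared with it.

\vspace{0.2cm}
\noindent{\em Furon and Bas \cite{BA}}:
The Broken Arrows system uses several hypercones and pushes the host into the nearest one. It is a practical instance of the structure studied here.

\vspace{0.2cm}
\noindent{\em Furon \cite{F17,F19}}:
Costa's reasoning is carried over to one--bit error exponents in \cite{F17}. That paper also observes that cancelling the host in a subspace can outperform the hypercone. The exponents of the hypercone under noise are obtained in \cite{F19}. The upper bound available from this work does not depend on the number or the shape of the pieces.

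\vspace{0.2cm}
In this paper, we consider a bank of $e^{nR}$ arbitrary convex tests. The embedder selects the test that the attacked signal has to pass, and the false--positive probabilities of all the tests are added. We determine the largest false--positive exponent $\lambda^*(R)$ that permits reliable detection (Theorem~\ref{th:main}). The formula has three explicit consequences.
\begin{itemize}
\item $\lambda^*(R)=C$ if and only if $R\ge\frac12\ln[1+\sigma_X^2D/(D+\sigma_Z^2)^2]$. No choice of convex shapes reduces the size of Costa's codebook.
\item If $\sigma_X\to\infty$ and $R=\kappa\ln\sigma_X$ with $0<\kappa<1$, then $\lambda^*(R)\to\frac\kappa2\ln[1+D/(\kappa\sigma_Z^2)]$. With circular hypercones the limit is zero.
\item If $\sigma_Z\to0$, then $\lambda^*(R)/C$ tends to a limit given by a binary divergence (Corollary~\ref{cor:snr}).
\end{itemize}
If passing any test counts as a detection, the exponent is at most $\lambda^*(R)+\frac12$. This bound covers every detection region that can be partitioned into $e^{nR}$ convex cells, with the usual definitions of both errors. Finally, for a false--positive exponent $\lambda$ and $\sigma_X^2\le e^{2\lambda}\sigma_Z^2$, we find the best false--negative exponent over all unions of $e^{o(n)}$ convex sets (Theorem~\ref{th:exp}).

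The direct part combines known ideas, namely selection from a random codebook \cite{Costa}, host attenuation \cite{ISS,CMB} and embedding in a subspace \cite{F17}. The main work lies in the converse. It uses an interpolation in the spirit of Guerra \cite{Guerra}, together with results of Caffarelli \cite{Caf}, Kolesnikov \cite{Kol}, and Artstein-Avidan, Klartag, Sch\"utt and Werner \cite{AKSW}.

Section~\ref{sec:not} formulates the problem. Section~\ref{sec:opt} states the main theorem and constructs the scheme. Section~\ref{sec:ineq} proves the inequality for convex functions, and Section~\ref{sec:conv} uses it to finish the proof. Section~\ref{sec:fn} treats the false--negative exponent, Section~\ref{sec:free} treats weak attacks, and Section~\ref{sec:concl} lists what remains open.

\section{Notation and Problem Formulation}
\label{sec:not}

We write $\gamma_v$ for the law $\mathcal N(0,vI)$ on $\reals^n$, and $\bm G$ for a vector with law $\gamma_1$. Differential entropy is $h(\cdot)$, the trace of the Fisher information matrix is $J(\cdot)$, and $\preceq$ is the order of symmetric matrices. Let
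\[
\psi(x)=\tfrac12(x-1-\ln x),
\]
so that the divergence of $\gamma_r$ from $\gamma_v$ is $n\psi(r/v)$.

The host $\bm X\sim\gamma_{\sigma_X^2}$ and the attack $\bm Z\sim\gamma_{\sigma_Z^2}$ are independent, and $D,\sigma_X^2,\sigma_Z^2>0$. A {\it bank of rate $R$} consists, for each $n$, of convex sets $K_1,\dots,K_M\subset\reals^n$ with $\limsup\frac1n\ln M\le R$. Its detection region is $\Lambda=\bigcup_jK_j$. An {\it embedder} maps the host $\bm x$, measurably, to an index $j(\bm x)$ and a watermarked signal $f(\bm x)$ with $\|f(\bm x)-\bm x\|^2\le nD$. The forgery is $\bm S=f(\bm X)+\bm Z$. We set
\begin{equation}
\label{eq:errors}
P_{fp}(v)=\sum_{j=1}^M\gamma_v(K_j),\qquad P_{fn}=\Pr\{\bm S\notin K_{j(\bm X)}\},
\end{equation}
and $E_{fn}=\liminf-\frac1n\ln P_{fn}$. As in \cite{CMB}, the false--positive guarantee must hold whatever the power of the unmarked signal. Accordingly, $E_{fp}\ge\lambda$ means that
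\[
\liminf_{n\to\infty}-\tfrac1n\ln P_{fp}(v)\ge\lambda\quad\text{for every }v>0 .
\]
Apart from this requirement, the bank and the embedder may be tuned to $\sigma_X^2$ and $\sigma_Z^2$.

The quantities (\ref{eq:errors}) are upper bounds on the usual error probabilities of the region $\Lambda$. The first is exact when the sets are disjoint. The second is exact when the detector must confirm the particular watermark that was embedded, as Costa's decoder does.

\section{Optimum Detection and Embedding}
\label{sec:opt}

A {\it design} is a tuple $p=(\kappa,r_1,r_2,m,g)$ with $0<\kappa\le1$, $r_1,r_2>0$, $m\ge0$ and $0\le g\le1$, such that
\[
\kappa r_1+(1-\kappa)r_2+m^2=\sigma_X^2,\qquad \kappa(1-g)^2r_1<D .
\]
Each test will have an axis and a {\it window}, which is a subspace of dimension about $\kappa n$. The embedder looks for a test in which the host has amplitude $m$ on the axis, power $r_1$ in the window and power $r_2$ elsewhere. It scales the window by $g$ and raises the amplitude on the axis to
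\[
b=m+\sqrt{D-\kappa(1-g)^2r_1}.
\]
The rate and the value of the design are
\[
R(p)=\frac\kappa2\ln\frac{\sigma_X^2}{r_1}+\frac{1-\kappa}2\ln\frac{\sigma_X^2}{r_2},\qquad
\lambda(p)=\frac\kappa2\ln\left[1+\frac{b^2}{\kappa(g^2r_1+\sigma_Z^2)}\right]-R(p).
\]

The converse involves three parameters, $\tau>0$, $t>0$ and $T\ge1$. For $q>0$, define
\begin{align}
\varphi_q(c)&=\ln(1+\tau c)-qc-(T-1)\ln\Big(1+\frac{tc}{1+\tau c}\Big),\qquad \Phi_q=\max_{c\ge0}\varphi_q(c),\label{eq:phi}\\
L_q(\tau,t,T)&=\frac D\tau+2(T-1)R+2T\psi\Big(\frac{\sigma_X^2}{Tt}\Big)+\Phi_q,\label{eq:L}\\
\lambda^*(R;q)&=\tfrac12\inf_{\tau,t,T}L_q(\tau,t,T).\nonumber
\end{align}
We omit $q$ when it equals $\sigma_Z^2$.

\begin{theorem}
\label{th:main}
For every $R\ge0$,
\begin{equation}
\label{eq:dual}
\lambda^*(R)=\max\{\lambda(p):R(p)\le R\}.
\end{equation}
With the errors defined by (\ref{eq:errors}), the following hold.
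\begin{itemize}
\item[(a)] If $0<\lambda<\lambda^*(R)$, there are a bank of rate $R$ and an embedder with $E_{fp}\ge\lambda$ and $E_{fn}>0$.
\item[(b)] If $\lambda>\lambda^*(R)$, then $1-P_{fn}$ decays exponentially for every bank of rate $R$ with $E_{fp}\ge\lambda$ and every embedder.
\item[(c)] If $\lambda>\lambda^*(R;q)+q/(2\sigma_Z^2)$ for some $q>0$, then even $\Pr\{\bm S\in\Lambda\}$ decays exponentially for every such bank and embedder. This applies in particular when $\lambda>\lambda^*(R)+\frac12$.
\end{itemize}
\end{theorem}

We begin with the construction. The rest of the proof is in Section~\ref{sec:conv}.

\begin{lemma}
\label{lem:direct}
If $p$ is a design and $0<\lambda<\lambda(p)$, there are a bank of rate $R(p)$ and an embedder with $E_{fp}\ge\lambda$ and $E_{fn}>0$.
\end{lemma}

\noindent{\it Proof.}
Split a vector as $\bm s=(s_0,\bm s_1,\bm s_2)$, with dimensions $1$, $n_1=\lfloor\kappa(n-2)\rfloor$ and $n_2=n-1-n_1$. Choose $\beta\in(0,\pi/2)$ with
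\begin{equation}
\label{eq:beta}
\cot^2\beta<\frac{b^2}{\kappa(g^2r_1+\sigma_Z^2)},\qquad -\kappa\ln\sin\beta\ge\lambda+R(p),
\end{equation}
and consider the convex cone
\[
K=\{\bm s:\ s_0\ge\|\bm s_1\|\cot\beta\}.
\]
For every $v$, $\gamma_v(K)$ is the relative area of a cap of half angle $\beta$ in dimension $n_1+1$. This area is $\exp\{n\kappa\ln\sin\beta+o(n)\}$.

Fix $\epsilon>0$. Call $\bm x$ {\it aligned} if, after rescaling it to norm $\sqrt n\sigma_X$, we have $|x_0/\sqrt n-m|\le\epsilon$ and $|\|\bm x_1\|^2/n-\kappa r_1|\le\epsilon$. The energy shares of the three blocks of a uniform direction have the Dirichlet law with parameters $(\frac12,\frac{n_1}2,\frac{n_2}2)$. By Stirling's formula, a uniform direction is therefore aligned with probability $\alpha_n\ge e^{-nR(p)-o(n)}$.

Draw $M=\lceil n/\alpha_n\rceil$ independent uniform rotations $O_j$, and put $K_j=O_jK$. This bank has rate $R(p)$, and $E_{fp}\ge\lambda$ by (\ref{eq:beta}). The probability that no $O_j^{-1}\bm X$ is aligned is $(1-\alpha_n)^M\le e^{-n}$. Fix rotations for which this bound holds.

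If $|\|\bm x\|^2/n-\sigma_X^2|\le\epsilon$ and some $O_j^{-1}\bm x$ is aligned, the embedder selects the first such $j$. In that frame it replaces $\bm x_1$ by $g\bm x_1$ and adds $\sqrt{nD-(1-g)^2\|\bm x_1\|^2}$ to $x_0$, which is possible for small $\epsilon$. Otherwise it leaves $\bm x$ unchanged. Outside an event of exponentially small probability, the forgery satisfies
\[
s_0/\sqrt n\ge b-O(\epsilon),\qquad \|\bm s_1\|^2/n\le\kappa(g^2r_1+\sigma_Z^2)+O(\epsilon)
\]
in the selected frame. For small $\epsilon$, it then lies in $K_j$ by (\ref{eq:beta}).\eop

\section{An Inequality for Convex Functions}
\label{sec:ineq}

For a function $V\ge0$ on $\reals^n$ and $q,\theta,\tau>0$, let
\begin{align*}
\sP_qV(\bm x)&=\E V(\bm x+\sqrt q\,\bm G),\\
\sH_{\theta,\tau}V(\bm x)&=-\theta\ln\E\exp\{-V(\bm x+\sqrt{\theta\tau}\,\bm G)/\theta\},\\
\sH_{0,\tau}V(\bm x)&=\inf_{\bm y}\{V(\bm y)+\|\bm y-\bm x\|^2/(2\tau)\}.
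\end{align*}
Think of $e^{-V}$ as a soft version of one test. Then $\sP_q$ describes the attack, $\sH_{0,\tau}$ describes the best embedding at a quadratic price, and $\sH_{T,t}$ favors the hosts for which this test is selected. The next theorem bounds the false--positive exponent of the test in terms of these three operations.

Call $V$ {\it regular} if it is smooth and nonnegative, and $0\preceq\nabla^2V\preceq\nu I$ for some finite $\nu$.

\begin{theorem}
\label{th:ineq}
For every regular $V$, all $q,\tau,t>0$ and all $T\ge1$,
\begin{equation}
\label{eq:ineq}
-\ln\int e^{-V}d\gamma_{\tau+t}\ \le\ \sH_{T,t}\sH_{0,\tau}\sP_qV(\bm 0)+\frac n2\Phi_q .
\end{equation}
Equality holds for $V(\bm s)=c\|\bm s\|^2/2$, where $c$ maximizes $\varphi_q$.
\end{theorem}

Let $\xi$ have density $e^{-\Psi}$, where $\Psi$ is smooth and $I\preceq\nabla^2\Psi\preceq\nu'I$ for some finite $\nu'$. Put
\[
\delta(\xi)=\tfrac n2\ln(2\pi e)-h(\xi),
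\]
and let $\mathcal T$ be the optimal transport map from $\gamma_1$ to the law of $\xi$ for the quadratic cost. We use three published facts.
\begin{itemize}
\item[(F1)] $\mathcal T$ is a smooth diffeomorphism, and its Jacobian is symmetric with $0\prec\nabla\mathcal T\preceq I$. This is Caffarelli's contraction theorem \cite{Caf}; for smoothness, see the proof of \cite[Theorem 3.1]{Kol}.
\item[(F2)] $J(\xi)\ge\E\tr[(\nabla\mathcal T(\bm G))^{-2}]$. This is \cite[Theorem 3.1]{Kol}, applied to the map $\mathcal T^{-1}$.
\item[(F3)] $2\delta(\xi)\ge\E\ln\det\nabla^2\Psi(\xi)$. This is the inverse logarithmic Sobolev inequality of \cite{AKSW}.
\end{itemize}

\begin{lemma}
\label{lem:A}
For such a $\xi$, there is a random symmetric matrix $A$ with $0\prec A\preceq I$ and
\[
2\delta(\xi)=-\E\ln\det A,\qquad J(\xi)\ge\E\tr A^{-1},\qquad \Cov\xi\preceq\E A .
\]
In particular, $0\le2\delta(\xi)\le J(\xi)-n$ and $\Cov\xi\preceq I$.
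\end{lemma}

\noindent{\it Proof.}
Take $A=(\nabla\mathcal T(\bm G))^2$. The first relation is the change of variables formula for entropy, and the second is (F2). The third is the Gaussian Poincar\'e inequality applied to $\langle\bm e,\mathcal T(\bm G)\rangle$ for each vector $\bm e$. The last assertions follow from $0\le-\ln a\le1/a-1$ for $0<a\le1$, and from $A\preceq I$.\eop

\vspace{0.2cm}
\noindent{\it Proof of Theorem~\ref{th:ineq}.}
For a regular $W$, let $\xi_{\bm x}$ have density proportional to
\begin{equation}
\label{eq:post}
\exp\{-\|\xi\|^2/2-W(\bm x+\sqrt{\theta\tau}\,\xi)/\theta\}.
\end{equation}
Its potential has Hessian $I+\tau\nabla^2W$, so Lemma~\ref{lem:A} applies. Integration by parts gives
\begin{equation}
\label{eq:J}
J(\xi_{\bm x})=n+\tau\,\E\tr\nabla^2W(\bm x+\sqrt{\theta\tau}\,\xi_{\bm x}).
\end{equation}
By differentiating the identity
\[
\sH_{\theta,\tau}W(\bm x)=-\theta\ln\int\exp\Big\{-\frac1\theta\Big[W(\bm y)+\frac{\|\bm y-\bm x\|^2}{2\tau}\Big]\Big\}d\bm y+\frac{n\theta}2\ln(2\pi\theta\tau),
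\]
we obtain
\begin{equation}
\label{eq:der}
\nabla^2\sH_{\theta,\tau}W(\bm x)=\frac{I-\Cov\xi_{\bm x}}\tau,\qquad
\frac\partial{\partial\theta}\sH_{\theta,\tau}W(\bm x)=\delta(\xi_{\bm x}).
\end{equation}
Hence $\sH_{\theta,\tau}W$ is regular, and it is nondecreasing in $\theta$.

We now interpolate between the two sides of (\ref{eq:ineq}). For $0<\theta\le1$, put
\[
W_\theta=\sP_{(1-\theta)q}V,\qquad U_\theta=\sH_{\theta,\tau}W_\theta,\qquad T_\theta=T-\theta(T-1),\qquad F(\theta)=\sH_{T_\theta,t}U_\theta(\bm 0).
\]
Then $F(1)$ is the left side of (\ref{eq:ineq}). To treat small $\theta$, shift the Gaussian in the definition of $U_\theta(\bm x)$ so that it is centered at $\bm y$. Jensen's inequality gives
\[
U_\theta(\bm x)\le\sP_{\theta\tau}W_\theta(\bm y)+\|\bm y-\bm x\|^2/(2\tau).
\]
Since $0\preceq\nabla^2V\preceq\nu I$, we have $\sP_{\theta\tau}W_\theta\le\sP_qV+n\nu\theta\tau/2$. Minimizing over $\bm y$ and using $T_\theta\le T$, we get
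\[
F(\theta)\le\sH_{T,t}U_\theta(\bm 0)\le\sH_{T,t}\sH_{0,\tau}\sP_qV(\bm 0)+n\nu\theta\tau/2 .
\]
It therefore suffices to show that $2F'(\theta)\le n\Phi_q$ on $(0,1)$.

Let $\xi_{\bm x}$ be given by (\ref{eq:post}) with $W=W_\theta$. The heat equation gives $\partial_\theta W_\theta=-\frac q2\tr\nabla^2W_\theta$. By (\ref{eq:J}) and (\ref{eq:der}),
\[
\partial_\theta U_\theta(\bm x)=\delta(\xi_{\bm x})-\frac q{2\tau}[J(\xi_{\bm x})-n].
\]
Both $\partial_\theta W_\theta$ and $\partial_\theta U_\theta$ are bounded uniformly in $\bm x$ and $\theta$, which justifies differentiation under the integrals.

Let $\zeta$ have density proportional to $\exp\{-\|\zeta\|^2/2-U_\theta(\sqrt{T_\theta t}\,\zeta)/T_\theta\}$, and put $\bm X'=\sqrt{T_\theta t}\,\zeta$. Applying (\ref{eq:der}) to the outer operator, we find
\begin{equation}
\label{eq:Fprime}
2F'(\theta)=\E\Big[2\delta(\xi_{\bm X'})-\frac q\tau\big(J(\xi_{\bm X'})-n\big)\Big]-2(T-1)\delta(\zeta),
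\end{equation}
where $\delta$ and $J$ inside the brackets are computed for fixed $\bm X'$.

Given $\bm X'$, let $A$ be the matrix that Lemma~\ref{lem:A} associates with $\xi_{\bm X'}$. We use (F3), then (\ref{eq:der}) and the covariance bound, and finally the concavity of $\ln\det$:
\begin{align*}
2\delta(\zeta)&\ge\E\ln\det\big(I+t\nabla^2U_\theta(\bm X')\big)\\
&\ge\E\ln\det\Big(I+\frac t\tau\big(I-\E[A|\bm X']\big)\Big)
\ \ge\ \E\ln\det\Big(I+\frac t\tau(I-A)\Big).
\end{align*}
Let $a_1,\dots,a_n\in(0,1]$ be the eigenvalues of $A$. Since $T\ge1$, substitution in (\ref{eq:Fprime}) yields
\[
2F'(\theta)\le\E\sum_{i=1}^n\Big[-\ln a_i-\frac q\tau\Big(\frac1{a_i}-1\Big)-(T-1)\ln\Big(1+\frac t\tau(1-a_i)\Big)\Big].
\]
With $a_i=1/(1+\tau c_i)$ and $c_i\ge0$, the $i$-th term is $\varphi_q(c_i)\le\Phi_q$. This proves (\ref{eq:ineq}). For the stated quadratic $V$, both sides equal $\frac n2\ln(1+(\tau+t)c)$.\eop

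\section{The Optimum False--Positive Exponent}
\label{sec:conv}

To apply Theorem~\ref{th:ineq}, we replace each convex set by a regular function.

\begin{lemma}
\label{lem:smooth}
Let $K$ be convex and of positive volume, and let $V_s=-\ln\sP_s1_K$ for $s>0$. Then $V_s$ is regular, $\nabla^2V_s\preceq I/s$, and for every $q>0$,
\begin{equation}
\label{eq:two}
\sP_qV_s\le\frac{s+q}s\,V_{s+q},\qquad \sP_qV_s\le V_s+\frac{nq}{2s}.
\end{equation}
\end{lemma}

\noindent{\it Proof.}
The function $V_s$ is smooth and nonnegative. It is convex because convolution preserves log--concavity \cite{Pre}. Its Hessian is $I/s$ minus a positive multiple of a covariance matrix. This gives the Hessian bound and the second inequality.

Next, $0\le V_s(\bm y-s\nabla V_s(\bm y))\le V_s(\bm y)-\frac s2\|\nabla V_s(\bm y)\|^2$, so $\|\nabla V_s\|^2\le2V_s/s$. For $s\le r\le s+q$, put $\chi(r)=\sP_{s+q-r}V_r(\bm y)$. Since $2\partial_rV_r=\tr\nabla^2V_r-\|\nabla V_r\|^2$,
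\[
\chi'(r)=-\tfrac12\sP_{s+q-r}\|\nabla V_r\|^2(\bm y)\ge-\chi(r)/r .
\]
Thus $r\chi(r)$ is nondecreasing, which is the first inequality.\eop

\vspace{0.2cm}
\noindent{\it Proof of Theorem~\ref{th:main}, parts (b) and (c).}
Discard the sets of zero volume. Fix $\tau,t,T,s,q$, and let $V^j=-\ln\sP_s1_{K_j}$. For $V=V^j$, the left side of (\ref{eq:ineq}) is $-\ln\gamma_{\tau+t+s}(K_j)$. The distortion constraint gives $\sH_{0,\tau}\sP_qV^j(\bm x)\le\sP_qV^j(f(\bm x))+nD/(2\tau)$. Hence
\[
\gamma_{\tau+t+s}(K_j)\ge w_j^T\,e^{-\frac n2(D/\tau+\Phi_q)},\qquad
w_j=\int e^{-\sP_qV^j(f(\bm x))/T}\gamma_{Tt}(d\bm x).
\]
Summing over $j$ and using the convexity of $w\mapsto w^T$, we obtain
\begin{equation}
\label{eq:sum}
P_{fp}(\tau+t+s)\ge M^{1-T}\Big(\sum_jw_j\Big)^Te^{-\frac n2(D/\tau+\Phi_q)} .
\end{equation}

Let $\pi_j(\bm x)=\Pr\{f(\bm x)+\bm Z\in K_j\}$. Let $\pi(\bm x)$ denote $\pi_{j(\bm x)}(\bm x)$ in part (b), and $\Pr\{f(\bm x)+\bm Z\in\Lambda\}$ in part (c). If the conclusion fails, then $\E\pi(\bm X)=e^{-o(n)}$ along a subsequence. The set $B=\{\bm x:\pi(\bm x)\ge\frac12\E\pi(\bm X)\}$ then has $\gamma_{\sigma_X^2}(B)=e^{-o(n)}$. The same holds for its intersection with any shell $|\|\bm x\|^2/n-\sigma_X^2|\le\epsilon$. Comparing the two Gaussian densities on the shell and letting $\epsilon\to0$ gives
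\begin{equation}
\label{eq:B}
\gamma_{Tt}(B)\ge\exp\{-n\psi(\sigma_X^2/(Tt))-o(n)\}.
\end{equation}

For (b), take $s+q=\sigma_Z^2$. By the first inequality in (\ref{eq:two}),
\[
\sum_je^{-\sP_qV^j(f(\bm x))/T}\ge\pi(\bm x)^{\sigma_Z^2/(sT)},
\]
which is at least $e^{-o(n)}$ on $B$. Now (\ref{eq:sum}) and (\ref{eq:B}) give $2\lambda\le L_q(\tau,t,T)$. Let $s\to0$, using the continuity of $\Phi_q$ in $q$, and minimize over $\tau,t,T$. We get $\lambda\le\lambda^*(R)$, contrary to the hypothesis.

For (c), take $s=\sigma_Z^2$, so that $V^j(f(\bm x))=-\ln\pi_j(\bm x)$. By the second inequality in (\ref{eq:two}) and $\pi_j^{1/T}\ge\pi_j$,
\[
\sum_je^{-\sP_qV^j(f(\bm x))/T}\ge e^{-nq/(2sT)}\sum_j\pi_j(\bm x)\ge e^{-nq/(2sT)}\pi(\bm x).
\]
In the same way we get $\lambda\le\lambda^*(R;q)+q/(2\sigma_Z^2)$, again a contradiction.\eop

\vspace{0.2cm}
\noindent{\it Proof of (\ref{eq:dual}) and of part (a).}
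Clearly $\lambda^*(R)\ge0$. Lemma~\ref{lem:direct} and part (b) then show that $\lambda(p)\le\lambda^*(R)$ whenever $R(p)\le R$. It remains to find a design that attains this bound; part (a) then follows from Lemma~\ref{lem:direct}.

Suppose first that $R>0$. The four terms of (\ref{eq:L}) are nonnegative and continuous. On a sublevel set of $L$, the first term keeps $\tau$ away from zero and the second bounds $T$. The third then confines $t$ to a compact subset of $(0,\infty)$, and $\Phi\ge\varphi(1)$ bounds $\tau$ from above. So $L$ has a minimizer $(\tau,t,T)$. With $v=\tau+t$,
\[
\varphi(c)=T\ln(1+\tau c)-(T-1)\ln(1+vc)-\sigma_Z^2c .
\]
The function $(1+\tau c)(1+vc)\varphi'(c)$ is a concave quadratic. Hence $\varphi$ has at most one positive maximizer, and the only other possible maximizer is $0$.

Near the minimizer, $c$ can be restricted to a compact interval. Danskin's theorem \cite{Dan} states that a directional derivative of a maximum is the largest directional derivative at a maximizer. By separation, some convex combination of the gradients at the maximizers satisfies the first--order conditions for a minimum. Since $\varphi(0)=0$ identically and $D>0$, the condition in $\tau$ forces a weight $\kappa\in(0,1]$ on a positive maximizer $c$. Moreover $\Phi=\kappa\varphi(c)$, because $\kappa<1$ implies $\Phi=0$. Put
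\[
B_1=\frac{\kappa c}{1+\tau c},\qquad B_2=\frac{\kappa c}{1+vc}.
\]
The conditions in $\tau$ and $t$, and the equation $\varphi'(c)=0$, read
\begin{equation}
\label{eq:kkt}
\frac D{\tau^2}=TB_1-(T-1)B_2,\qquad
\sigma_X^2=Tt-(T-1)t^2B_2,\qquad
\kappa c\sigma_Z^2=T\tau B_1-(T-1)vB_2 .
\end{equation}
The condition in $T$ is
\begin{equation}
\label{eq:kktT}
R\ge R':=\frac12\ln\frac{\sigma_X^2}{Tt}+\frac\kappa2\ln\frac{B_1}{B_2},\qquad (T-1)(R-R')=0 .
\end{equation}
We claim that the required design is
\begin{equation}
\label{eq:design}
r_1=Tt\,B_2/B_1,\qquad r_2=Tt,\qquad m=t\sqrt{B_2},\qquad g=1/(1+\tau c).
\end{equation}
Indeed, $B_1-B_2=tB_1B_2/\kappa=c(vB_2-\tau B_1)$. Together with (\ref{eq:kkt}), this gives
\begin{align*}
\kappa r_1+(1-\kappa)r_2+m^2&=Tt-Tt^2B_2+t^2B_2=\sigma_X^2,\\
D-\kappa(1-g)^2r_1&=D-\tau^2T(B_1-B_2)=\tau^2B_2,\\
\kappa c(g^2r_1+\sigma_Z^2)&=T(vB_2-\tau B_1)+\kappa c\sigma_Z^2=vB_2 .
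\end{align*}
So $p$ is a design with $R(p)=R'$, $b=v\sqrt{B_2}$ and $\lambda(p)=\frac\kappa2\ln(1+vc)-R'$. On the other hand, (\ref{eq:kktT}) gives
\[
L=\kappa\ln(1+vc)-2R'+\Big[\frac D\tau+\frac{\sigma_X^2}t-T-\kappa c\sigma_Z^2\Big].
\]
The bracket vanishes by (\ref{eq:kkt}), so $\lambda(p)=\lambda^*(R)$.

Now let $R=0$, and define
\[
d(\ell)=\sigma_X^2(1-e^{-2\ell})+\sigma_Z^2(e^{2\ell}-1),\qquad
\tilde d(\lambda)=\lambda\min_{\ell\ge\lambda}\frac{d(\ell)}\ell .
\]
We have $d(0)=0$, $(\ell d'-d)'=\ell d''$, and $d''$ increases to infinity. Therefore $d(\ell)/\ell$ decreases up to some $\ell_0\ge0$ and increases afterwards, and $d$ is convex on $[\ell_0,\infty)$. It follows that $\tilde d$ is an increasing, differentiable, convex minorant of $d$.

Let $\lambda$ solve $\tilde d(\lambda)=D$. Put $\ell=\max(\lambda,\ell_0)$ and $\kappa=\lambda/\ell$, so that $D=\kappa d(\ell)$. The design $(\kappa,\sigma_X^2,\sigma_X^2,0,e^{-2\ell})$ has rate $0$ and $b^2=\kappa(e^{2\ell}-1)(g^2\sigma_X^2+\sigma_Z^2)$, so its value is $\lambda$.

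For the matching bound, take $2\tau=\tilde d'(\lambda)$ and $t=\sigma_X^2/T$, and let $T\to\infty$. Then $\varphi$ converges uniformly in $c$. Writing $1+\tau c=e^{2\ell}$, we obtain
\[
L\to\max_{\ell\ge0}\Big[2\ell+\frac{D-d(\ell)}\tau\Big]\le2\lambda,
\]
because $d(\ell)\ge\tilde d(\ell)\ge D+2\tau(\ell-\lambda)$. Hence $\lambda^*(0)=\lambda$.\eop

\subsection{Discussion}

We first look at the two ends of the curve. The hypercone of \cite{CMB} is the design with $R=0$ and $\kappa=1$, and its value $\lambda_c$ solves $d(\lambda_c)=D$.

\begin{corollary}
\label{cor:zero}
The exponent $\lambda^*(0)$ solves $\tilde d(\lambda)=D$. For $\lambda>0$, we have $\tilde d(\lambda)=d(\lambda)$ if and only if
\[
\frac{\sigma_X^2}{\sigma_Z^2}\le\rho(\lambda):=\frac{1+(2\lambda-1)e^{2\lambda}}{1-(1+2\lambda)e^{-2\lambda}} .
\]
Thus $\lambda_c=\lambda^*(0)$ exactly when $\sigma_X^2/\sigma_Z^2\le\rho(\lambda_c)$. Moreover, $\rho(\lambda)\ge e^{2\lambda}$.
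\end{corollary}

\noindent{\it Proof.}
The displayed condition is $\lambda d'(\lambda)\ge d(\lambda)$, that is, $\lambda\ge\ell_0$. With $x=2\lambda$, the last assertion reduces to the elementary inequality $(2+x)e^{-x}\ge2-x$.\eop

\begin{corollary}
\label{cor:costa}
We have $\lambda^*(R)\le C$, with equality if and only if
\[
R\ge R_C:=\frac12\ln\left[1+\frac{\sigma_X^2D}{(D+\sigma_Z^2)^2}\right].
\]
\end{corollary}

\noindent{\it Proof.}
Take $T=1$, $\tau=D+\sigma_Z^2$ and $t=\sigma_X^2$. The unique maximizer of $\varphi$ is $c=D/(\tau\sigma_Z^2)$, and $L=2C$. With $\kappa=1$, the equations (\ref{eq:kkt}) hold and $R'=R_C$. So (\ref{eq:design}) is a design of rate $R_C$ and value $C$. The right derivative of $L$ in $T$ at this point is $2(R-R_C)$. Hence $\lambda^*(R)<C$ when $R<R_C$.\eop

The number $R_C$ is the mutual information between the host and Costa's auxiliary variable \cite{Costa}. It is therefore the rate at which his scheme quantizes the host. For a strong host $R_C\sim\ln\sigma_X$, and on this scale the curve takes a simple form.

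\begin{corollary}
\label{cor:strong}
Fix $D$, $\sigma_Z^2$ and $0<\kappa\le1$. Then
\[
\lim_{\sigma_X\to\infty}\lambda^*(\kappa\ln\sigma_X)=\frac\kappa2\ln\Big(1+\frac D{\kappa\sigma_Z^2}\Big).
\]
\end{corollary}

\noindent{\it Proof.}
For the lower bound, use the scheme of Corollary~\ref{cor:costa} on a fraction $\kappa'<\kappa$ of the samples, with distortion $D/\kappa'$ per sample. Its rate is $\kappa'\ln\sigma_X+O(1)$. Then let $\kappa'\to\kappa$.

For the upper bound, take
\[
\tau=\sigma_Z^2+\frac D\kappa,\qquad
\mu=\ln\frac\tau{\sigma_Z^2}-\frac D{\kappa\tau},\qquad
T=1+\frac\mu{\ln\sigma_X^2},\qquad t=\frac{\sigma_X^2}T .
\]
Here $\mu$ is the maximum of $\ln(1+\tau c)-\sigma_Z^2c$. For $c\le\epsilon$ we have $\varphi(c)\le\tau\epsilon$. For $c\ge\epsilon$ we have $\varphi(c)\le\mu-(T-1)\ln[1+t\epsilon/(1+\tau\epsilon)]$, which tends to zero. Hence $\Phi\to0$ and $L\to D/\tau+\kappa\mu=\kappa\ln(\tau/\sigma_Z^2)$.\eop

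In this regime the shape of the tests is decisive. Suppose that all the tests are circular cones, with half angles $\beta_j$, and put $\Delta=\sqrt D+\sigma_Z$. A typical host can reach the $j$-th cone only from within a distance $\sqrt n[(\sigma_X+\Delta)\sin\beta_j+\Delta+o(1)]$ of its axis. These neighborhoods must cover most of the host sphere. Adding their areas and applying Minkowski's inequality gives
\[
(\sigma_X+\Delta)e^{-\lambda}+\Delta e^R\ge\sigma_X .
\]
For $R=\kappa\ln\sigma_X$ with $\kappa<1$, this forces $\lambda\to0$.

Corollary~\ref{cor:strong} also limits detectors that need not identify the piece. Given $\lambda>0$, apply Theorem~\ref{th:main}(c) with $q=\lambda\sigma_Z^2$, and choose $\kappa$ so small that $\kappa\ln[1+D/(\kappa q)]<\lambda$. For all large $\sigma_X$, no region made of $\sigma_X^{\kappa n}$ disjoint convex cells can then detect reliably with $E_{fp}\ge\lambda$. For example, a decision tree whose nodes threshold linear correlations needs a depth of order at least $n\ln\sigma_X$.

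\subsection{Numerical Example}

Let $\sigma_X^2=100$, $D=1$ and $\sigma_Z^2=0.1$. The hypercone gives $\lambda_c\approx0.0050$, whereas $\lambda^*(0)\approx0.022$, with a window containing about $0.8\%$ of the dimensions. At the other end, $C\approx1.20$ and $R_C\approx2.21$. At $R=1$, the best design with $\kappa=1$ has value about $0.29$. Costa's design on half of the samples has value $0.76$ and needs only rate $0.96$.

\section{The False--Negative Exponent}
\label{sec:fn}

We now return to the criterion of \cite{CMB}. In this section, $\Lambda$ is any union of $M=e^{o(n)}$ convex sets, and both errors have their usual meaning: $P_{fp}(v)=\gamma_v(\Lambda)$ and $P_{fn}=\Pr\{\bm S\notin\Lambda\}$. Theorem~\ref{th:main}(b) still applies, with $R=0$. Indeed, $\sum_j\gamma_v(K_j)\le M\gamma_v(\Lambda)$, and selecting the most likely piece for each host loses at most a factor $M$ in the probability of detection.

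Fix $\lambda>0$, and put $\sin\beta=e^{-\lambda}$ and $d_\beta(r,q)=r\cos^2\beta+q\cot^2\beta$.

\begin{theorem}
\label{th:exp}
Suppose that $\sigma_X^2\le e^{2\lambda}\sigma_Z^2$ and $D>d_\beta(\sigma_X^2,\sigma_Z^2)$. Over all unions of $e^{o(n)}$ convex sets with $E_{fp}\ge\lambda$, and all embedders, the largest false--negative exponent is
\begin{equation}
\label{eq:E}
E^*=\min_{r,q>0}\left\{\psi\Big(\frac r{\sigma_X^2}\Big)+\psi\Big(\frac q{\sigma_Z^2}\Big)+\frac{\big[\sqrt D-\sqrt{d_\beta(r,q)}\big]_+^2}{2\sigma_Z^2}\right\}.
\end{equation}
It is attained by the double hypercone, with an embedder that depends on both variances.
\end{theorem}

\noindent{\it Proof.}
Let $(r^*,q^*)$ be a minimizer, and let $d^*=d_\beta(r^*,q^*)$. We have $d^*<D$, since otherwise stationarity would give $(r^*,q^*)=(\sigma_X^2,\sigma_Z^2)$, contrary to the assumption on $D$. Put $k=\sqrt{D/d^*}>1$ and $\omega=(k-1)/\sigma_Z^2$. Stationarity gives
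\begin{equation}
\label{eq:stat}
\frac1{\sigma_X^2}-\frac1{r^*}=\omega\cos^2\beta,\qquad
\frac1{\sigma_Z^2}-\frac1{q^*}=\omega\cot^2\beta .
\end{equation}

We start with the converse. By (\ref{eq:stat}),
\[
\frac1{r^*}-\frac{\sin^2\beta}{q^*}=\frac1{\sigma_X^2}-\frac{\sin^2\beta}{\sigma_Z^2}\ge0,
\]
so $r^*/q^*\le e^{2\lambda}\le\rho(\lambda)$. By Corollary~\ref{cor:zero}, the distortion needed for the exponent $\lambda$ at the variances $(r^*,q^*)$ is $d^*$.

Fix $0<\theta<1/k$, and write $\bm w=f(\bm X)-\bm X$. Let $Q$ be the law under which $\bm X\sim\gamma_{r^*}$ and $\bm Z=-(1-\theta)\bm w+\sqrt{q^*}\,\bm G$, with $\bm G$ independent of $\bm X$. Under $Q$, the forgery is $\bm X+\theta\bm w+\sqrt{q^*}\,\bm G$. This corresponds to an embedder of distortion $\theta^2D<d^*$, so $Q\{\bm S\notin\Lambda\}\to1$ by Theorem~\ref{th:main}(b). The data processing inequality for divergence gives
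\[
Q\{\bm S\notin\Lambda\}\ln\frac1{P_{fn}}\le\ln2+n\Big[\psi\Big(\frac{r^*}{\sigma_X^2}\Big)+\psi\Big(\frac{q^*}{\sigma_Z^2}\Big)+\frac{(1-\theta)^2D}{2\sigma_Z^2}\Big].
\]
Letting $\theta\to1/k$ proves that $E_{fn}\le E^*$.

For the direct part, use the double hypercone of half angle $\beta$, and put $\eta=k\cos^2\beta$. The second equation in (\ref{eq:stat}) gives $(k-1)\cot^2\beta<1$, that is, $\eta<1$. Let $\bm x_\perp$ be the part of the host orthogonal to the axis, and let $r=\|\bm x_\perp\|^2/n$. If $\eta^2r\le D$, the embedder subtracts $\eta\bm x_\perp$ and moves the axial coordinate away from zero by $\sqrt{n(D-\eta^2r)}$. Otherwise it does nothing.

Let $\sqrt nz_1$ and $\sqrt nz_2$ be the noise components along the axis and along $\bm x_\perp$, and let $nq$ be the remaining noise energy. We claim that a false negative implies
\begin{equation}
\label{eq:event}
d_\beta(r,q)+\frac{z_1^2+z_2^2}{k-1}\ge\frac Dk .
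\end{equation}
If $\eta^2r>D$, this holds because $r\cos^2\beta>D/(k\eta)$. Otherwise, a false negative implies
\[
\sqrt{D-\eta^2r}\le|z_1|+\cot\beta\,\sqrt{y^2+q},\qquad y=(1-\eta)\sqrt r+z_2 .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\frac{D-\eta^2r}k\le\frac{z_1^2}{k-1}+(y^2+q)\cot^2\beta,\qquad
y^2\cot^2\beta\le(1-\eta)r\cos^2\beta+\frac{z_2^2}{k-1}.
\]
The second uses $(1-\eta)/\cos^2\beta+k-1=\tan^2\beta$. Since $\eta^2/k=\eta\cos^2\beta$, these inequalities combine to give (\ref{eq:event}).

The variables $nr$, $nq$ and $n(z_1^2+z_2^2)$ are independent scaled $\chi^2$ variables with $n-1$, $n-2$ and $2$ degrees of freedom. Apply Chernoff's bound to (\ref{eq:event}) with parameter $n\omega'/2$, and let $\omega'\uparrow\omega$. By (\ref{eq:stat}),
\[
E_{fn}\ge\frac{\omega D}{2k}+\frac12\ln\frac{\sigma_X^2}{r^*}+\frac12\ln\frac{\sigma_Z^2}{q^*}=E^* .
\]
\eop

The new assertion in Theorem~\ref{th:exp} is the converse, since the hypercone itself was analyzed under noise in \cite{F19}. The embedder above is essentially that of \cite{CMB}, with the attenuation $\cos^2\beta$ multiplied by $k$. The exponent given in \cite{CMB} is (\ref{eq:E}) with the last term constrained to vanish. That term accounts for large deviations of the two noise components in the embedding plane.

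\section{The Nearly Attack--Free Case}
\label{sec:free}

Let $D<\sigma_X^2$ and $\sigma_Z\to0$. The exponent of the hypercone stays below $-\frac12\ln(1-D/\sigma_X^2)$ \cite{CMB}, while $C$ grows without bound. The optimum bank retains a fixed fraction of $C$.

\begin{corollary}
\label{cor:snr}
Let $D<\sigma_X^2$ and $0\le R<\frac12\ln(\sigma_X^2/D)$. Then $\lambda^*(R)/C\to\kappa$ as $\sigma_Z\to0$, where $\kappa\in[D/\sigma_X^2,1)$ solves
\begin{equation}
\label{eq:bin}
\kappa\ln\frac\kappa{D/\sigma_X^2}+(1-\kappa)\ln\frac{1-\kappa}{1-D/\sigma_X^2}=2R .
\end{equation}
\end{corollary}

\noindent{\it Proof.}
For $D'<D$, let $\kappa'\ge D'/\sigma_X^2$ solve (\ref{eq:bin}) with $D'$ in place of $D$. The design $(\kappa',D'/\kappa',(\sigma_X^2-D')/(1-\kappa'),0,0)$ has rate $R$ and value $\frac{\kappa'}2\ln[1+(D-D')/(\kappa'\sigma_Z^2)]-R$. Letting $\sigma_Z\to0$ and then $D'\to D$ gives the lower bound.

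For the upper bound, we may assume by monotonicity that $R>0$. Put $r_1=D/\kappa$, $r_2=(\sigma_X^2-D)/(1-\kappa)>r_1$ and $\ell=\ln(1/\sigma_Z^2)$, and take
\[
T=\frac\ell{\ln(r_2/r_1)},\qquad t=\frac{r_2}T,\qquad \frac1\tau=T\Big(\frac1{r_1}-\frac1{r_2}\Big).
\]
Then $1+t/\tau=r_2/r_1$. If $\tau c\le\ell$, we have $\varphi(c)\le\ln(1+\ell)$. If $\tau c\ge\ell$, the first two terms of (\ref{eq:phi}) total at most $\ell$ for large $\ell$, and the third is $-\ell+o(\ell)$. Hence $\Phi=o(\ell)$. Since $(\sigma_X^2-D)/r_2=1-\kappa$,
\[
L=T\Big[2R-\ln\frac{\sigma_X^2}{r_2}\Big]+o(\ell)=T\kappa\ln\frac{r_2}{r_1}+o(\ell)=\kappa\ell+o(\ell).
\]
The result follows because $2C=\ell+O(1)$.\eop

By Theorem~\ref{th:main}(c), the limit is the same when passing any test counts as a detection. The fraction $\kappa$ rises from $D/\sigma_X^2$ at $R=0$ to one as $R$ approaches the rate--distortion function of the host.

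\section{Conclusions}
\label{sec:concl}

We have determined how the false--positive exponent of a Gaussian one--bit watermarking system depends on the number of convex tests from which the embedder may choose. Hypercones in suitable subspaces are optimum among all convex shapes. Complete rejection of the host requires a bank as large as Costa's codebook, and for a strong host a bank of a fraction of that rate should mark the same fraction of the dimensions.

Three questions remain open. For $R>0$, we do not know whether crediting a detection in any piece brings a real gain; we have only bounded it by half a nat. Our converse adds the false--positive probabilities of the pieces, so it does not exclude a gain from exponentially many heavily overlapping pieces. Finally, we have found the best false--negative exponent only for $R=0$, and only under the condition of Theorem~\ref{th:exp}.

\end{document}
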